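# Which shallow ReLU networks are numerically stable? Sharp thresholds for block width and data tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their analysis of hierarchical training, Feischl, Rieder and Zehetgruber call a network $L$-stable if it is a sum of few small blocks that do not cancel. We ask whether every ReLU network with one hidden layer can be written in this way, with $L$ independent of its width $w$. For inputs in $\mathbb R^d$ with density comparable to $(1+|x|)^{-d-3}$ and blocks of $k\ge3$ neurons, we show that the best constant is of exact order $w^{\max\{0,\,d+5-2k\}/(2d)}$. All networks are thus uniformly stable if and only if $k\ge(d+5)/2$. The same law holds for bias-free networks with Gaussian inputs in $\mathbb R^{d+1}$. The tail condition is sharp as well: for $d\ge2$ and any density that is bounded below on a ball and has tails $o(R^{-3})$, no fixed block width suffices. We assume no bound on the weights and no separation of the neurons.

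## 1. Introduction

A network with large weights can have a small output, because its neurons may cancel. This is an obstacle for any method that builds a network from small pieces. Feischl, Rieder and Zehetgruber [6] analyze such a method, modelled on adaptive finite elements. They obtain convergence rates and an a posteriori Céa lemma under an assumption on the competing networks, and they verify this assumption for *stable* networks. Roughly, a network $G$ of width $w$ is $L$-stable if it is a sum of at most $Lw/k$ blocks $g_j$ of width $k$ with
$$
\Big\|\sum_j\pm g_j\Big\|\le L\|G\|\qquad\text{for all choices of signs.}
$$
Which networks have this property is left open in [6]. As blocks, the authors propose hat functions, which means $k=3$.

The definition does not require the blocks to consist of neurons of $G$. Cancellation in the given weights might therefore disappear in another representation of the same function. This leads to the question of the present work:

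> *Is every shallow network stable once it is written in the right way, and how wide do the blocks have to be?*

The answer involves two thresholds. The first concerns the blocks. For suitable data, the norm of a network is a Sobolev norm of order $-(d+3)/2$ of its weights, regarded as a measure. A block of $k$ neurons has at most $k-1$ vanishing moments, and it turns out that $k-1\ge(d+3)/2$ is exactly what is needed. The main difficulty is that the neurons may cluster on arbitrarily many scales, while only $O(w)$ blocks are allowed.

The second threshold concerns the data. Some combinations of many neurons almost cancel on a large ball, although no small block can cancel in this way. They are unstable unless enough data lie outside the ball.

### 1.1. Contributions of this work

Let $L_k(w)$ be the best constant for which all networks of width $w$ are stable with blocks of width $k$.

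- For densities comparable to $(1+|x|)^{-d-3}$, and for bias-free networks with Gaussian inputs in $\mathbb R^{d+1}$, we prove (Theorem 3.6)
$$
L_k(w)\simeq w^{\max\{0,\,d+5-2k\}/(2d)}\quad(k\ge3),\qquad L_k(w)=\infty\quad(k\le2,\ w\ge3).
$$
There is no logarithmic loss, even at $k=(d+5)/2$. Hat functions suffice only for $d=1$.

- For $d\ge2$ and tails $\mu(|x|>R)=o(R^{-3})$, we prove $L_k(w)\to\infty$ for every $k$ (Theorem 4.2). With biases and Gaussian or uniform inputs, a bounded constant requires blocks of width $w^{1-o(1)}$.

- We separate stability from the assumption it serves in [6]. In the setting of the first item, that assumption holds with $k=3$ in every dimension (Corollary 3.7).

- We work with the population loss and then transfer both bounds, network by network, to large finite samples (Proposition 5.1).

### 1.2. Other approaches and related work

The ill-conditioning of the map from weights to realizations is studied in [2, 15]. Quantitative results for shallow networks usually prescribe well-distributed inner weights. For quasi-uniform weights on the sphere, the smallest eigenvalue of the Gram matrix has order $w^{-3/d}$, see [11, Theorem 3.2] and the references there. Hat and other localized activations are studied as a remedy in [3, 9]. Here the inner weights are arbitrary, and we optimize over all representations. The link with Sobolev spaces on the sphere is standard [1, 11].

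Our upper bound is dual to an extension problem. Fefferman, Israel and Luli [5] describe Sobolev trace norms on $N$ points, for integrability exponents $p>d$, by $O(N)$ functionals of assisted bounded depth. Shvartsman [16] uses functionals with six points in the plane, see also [18]. These functionals must live on the given points. We may add points, which is easier, but we determine the least possible number of points per functional and the exact loss below it. The construction uses Whitney's partitions of unity, compressed net trees [8], and discrete measures with vanishing moments as in samplets [7].

The example for light tails is related to the null spaces, or ghosts, of the Radon transform [12] and of infinitely wide networks [17]. Approximate null networks of finite width appear in [17]. We need to exclude all their stable representations, and use for this an inequality for exponential sums of the type proved by Borwein and Erdélyi [4].

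## 2. Notation and definitions

Throughout, $d$ is the input dimension, $\tilde x:=(x,1)$, and $S^d$ is the unit sphere of $\mathbb R^{d+1}$. The architecture $\chi=(d,w,1)$ has $\#\chi=(d+2)w+1$ parameters and the set of realizations
$$
\Sigma_w:=\Big\{x\mapsto c+\sum_{j=1}^w a_j(\theta_j\cdot\tilde x)_+\ :\ c,a_j\in\mathbb R,\ \theta_j\in S^d\Big\}.
$$
We write $\Sigma_w^+$ for the sums of an element of $\Sigma_w$ and an affine function. The inputs follow a probability measure $\mu$ with finite second moment, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. The norm of $H^r(\mathbb R^d)$ is $\|\cdot\|_r$, balls are open, and $\lambda(u):=\int u\,d\lambda$. Implicit constants depend on $d$ and $\mu$. In Section 3 they may also depend on $k$.

### 2.1. Stable networks

The following is [6, Definition 3.4] with the norm of $L^2(\mu)$ and the block architecture $\chi^\star=(d,k,1)$.

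**Definition 2.1.** A network $G\in\Sigma_w$ is *$(L,k)$-stable* if there are $g_1,\dots,g_{w^\star}\in\Sigma_k$ with
$$
G=\sum_jg_j,\qquad w^\star\#\chi^\star\le L\,\#\chi,\qquad \Big\|\sum_j\alpha_jg_j\Big\|\le L\|G\|\ \text{ whenever all }|\alpha_j|\le1. \tag{2.1}
$$
We denote by $L_k(w)\in[1,\infty]$ the infimum of all $L$ for which every $G\in\Sigma_w$ is $(L,k)$-stable.

Choosing suitable signs, or averaging over all signs, we get from (2.1)
$$
\sum_j|\langle g_j,z\rangle|\le L\|G\|\|z\|\quad(z\in L^2(\mu)),\qquad \sum_j\|g_j\|^2\le L^2\|G\|^2 . \tag{2.2}
$$

### 2.2. Critical data and a Sobolev norm for the weights

We call $\mu$ *critical* if it has a density comparable to $(1+|x|)^{-d-3}$. An example is Student's distribution with three degrees of freedom. Put
$$
s:=\frac{d+3}2 .
$$
The cosine transform $\mathcal C\nu(\xi):=\int_{S^d}|\theta\cdot\xi|\,d\nu(\theta)$ multiplies spherical harmonics of degree $n$ by a number that vanishes for odd $n$ and has modulus $\simeq(1+n)^{-s}$ for even $n$, see [1] or [11, Section 3.3]. Hence
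$$
\|\mathcal C\nu\|_{L^2(S^d)}\simeq\|\nu\|_{H^{-s}(S^d)}\qquad\text{for even }\nu, \tag{2.3}
$$
and $\mathcal C$ is a bijection of the even polynomials on $S^d$.

For an orthogonal matrix $O$ of order $d+1$ and a finitely supported signed measure $\lambda$ on $\mathbb R^d$, define
$$
G^O_\lambda(x):=\int|O\tilde t\cdot\tilde x|\,d\lambda(t).
$$
A Dirac measure gives an element of $\Sigma_2$. If $\lambda$ has $k$ atoms and annihilates affine functions, then $|a|=2a_+-a$ shows $G^O_\lambda\in\Sigma_k$.

**Lemma 2.2.** *Let $\mu$ be critical.*

1. *For $\lambda$ supported in a fixed ball, $\|G^O_\lambda\|\simeq\|\lambda\|_{-s}$.*
2. *Every $G\in\Sigma_w$ is the sum of one element of $\Sigma_2$ and $O(1)$ networks $G^O_\lambda$, where each $\lambda$ has at most $w+2$ atoms, all in $B(0,1/2)$. Every summand has norm $\lesssim\|G\|$.*
3. *Let $\beta(\theta):=1-\theta_{d+1}^2$. For every even polynomial $p$ on $S^d$ there is $z_p\in L^2(\mu)$ such that*
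$$
\Big\langle\ell+\sum_ja_j|\theta_j\cdot\tilde x|,\ z_p\Big\rangle=\sum_ja_j\beta(\theta_j)p(\theta_j)
$$
*for all affine $\ell$ and all $a_j\in\mathbb R$, $\theta_j\in S^d$.*

*Proof.* By equivalence of norms we may take $d\mu=c(1+|x|^2)^{-s}dx$. The map $x\mapsto\xi=\tilde x/|\tilde x|$ onto the upper hemisphere $S^d_+$ has Jacobian $|\tilde x|^{-d-1}$. Thus $\|G\|$ is a constant multiple of the $L^2(S_+^d)$-norm of $G(x)/|\tilde x|$. For even $\nu$ and $G_\nu(x):=\int|\theta\cdot\tilde x|\,d\nu(\theta)$, (2.3) gives $\|G_\nu\|\simeq\|\nu\|_{H^{-s}(S^d)}$.

(1) We have $G^O_\lambda=G_\nu$, where $\nu$ is the even part of the image of $|\tilde t|\lambda$ under the chart $t\mapsto O\tilde t/|\tilde t|$. A fixed smooth cutoff separates this image from its reflection. Smooth multipliers and changes of variables are locally bounded on $H^{-s}$, so the claim follows.

(2) Let $G\ne0$ and write $G=G_\nu+b\cdot x$. We have
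$$
b\cdot x=\varepsilon^{-1}\big(|1+\varepsilon b\cdot x|-1\big)+g_0,\qquad g_0:=-2\varepsilon^{-1}(-1-\varepsilon b\cdot x)_+ .
$$
Dominated convergence gives $\|g_0\|\le\|G\|$ for small $\varepsilon>0$. Then $G-g_0=G_{\nu'}$, where $\nu'$ is even and lives on at most $w+2$ antipodal pairs. Split $\nu'$ by a fixed smooth even partition of unity subordinate to small pairs of antipodal caps.

(3) Choose an even polynomial $z$ with $\mathcal Cz=\beta p$. The functional $G\mapsto2\int_{S^d_+}z\,G/|\tilde x|\,d\xi$ is bounded on $L^2(\mu)$ and has the required value on $|\theta\cdot\tilde x|$. The vector $2\int_{S^d_+}\xi z(\xi)\,d\xi$ is the gradient of the one-homogeneous extension of $\mathcal Cz$ at $e_{d+1}$. It is zero because $\beta$ vanishes there to second order. Hence the functional annihilates affine functions. ∎

**Remark 2.3.** The *bias-free Gaussian setting* consists of the networks $\sum_ja_j(\theta_j\cdot\xi)_+$ with standard Gaussian input $\xi\in\mathbb R^{d+1}$. By homogeneity, their norm is a multiple of the $L^2(S^d)$-norm. Such a network is the orthogonal sum of a function $\mathcal C\nu$ and a linear function, which has width two. Lemma 2.2 therefore holds with $\xi$ in place of $\tilde x$ and with linear $\ell$. Section 3 uses nothing else about the data, so it applies to this setting too.

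## 3. The sharp block width for critical data

In this section $\mu$ is critical.

### 3.1. Narrow blocks are not enough

On $k$ points, a smooth function agrees with a polynomial of degree $k-1$. Finitely many test functions therefore control all blocks of width $k$.

**Lemma 3.1.** *We have $L_k(w)\gtrsim w^{(d+5-2k)/(2d)}$. If $k\le2$ and $w\ge3$, then $L_k(w)=\infty$.*

*Proof.* For a smooth even function $u$ on $S^d$, put
$$
\Gamma_u\Big(\ell+\sum_ja_j|\theta_j\cdot\tilde x|\Big):=\sum_ja_j\beta(\theta_j)u(\theta_j).
$$
This is a well-defined linear functional on networks, since the jump of the gradient across a hyperplane determines the total weight on that hyperplane.

Kergin interpolation [10, 14] assigns to a function $U$ and any $k$ points of a fixed Euclidean ball a polynomial of degree less than $k$. This polynomial agrees with $U$ at the points and has coefficients $\lesssim\|U\|_{C^{k-1}}$, uniformly in the points. The map $\theta\mapsto\theta\theta^\top$ embeds projective space, so $u(\theta)=U(\theta\theta^\top)$ with $\|U\|_{C^{k-1}}\lesssim\|u\|_{C^{k-1}}$. Interpolating at the neurons of $g$ and using Lemma 2.2(3), we obtain
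$$
|\Gamma_u(g)|\lesssim\|u\|_{C^{k-1}}\sum_p|\langle g,z_p\rangle|\qquad(g\in\Sigma_k^+), \tag{3.1}
$$
where $p$ runs through the even monomials of degree at most $2k-2$. By (2.2), every $(L,k)$-stable $G$ satisfies
$$
|\Gamma_u(G)|\lesssim L\|u\|_{C^{k-1}}\|G\|. \tag{3.2}
$$

Let $q:=\lceil s\rceil$ and $\lambda(v):=\sum_{i=1}^n\Delta^q_{he_1}v(t_i)$, a sum of forward differences of order $q$. We take the points $t_i$ to be $(q+1)h$-separated, with all atoms in $B(0,1/2)$. The Bramble–Hilbert lemma and $s-d/2=3/2$ give
$$
|\Delta^q_{he_1}v(t_i)|\lesssim h^{3/2}|v|_{H^s(B(t_i,2qh))}.
$$
These balls have bounded overlap, so $\|\lambda\|_{-s}\lesssim\sqrt n\,h^{3/2}$.

Choose $O$ with $Oe_{d+1}=e_1$ and put $G:=G^O_\lambda\in\Sigma_{(q+1)n}$. Then $\beta\ge3/4$ at all neurons of $G$. The atoms are $h$-separated, so there is an even $u$ with $\|u\|_{C^{k-1}}\lesssim h^{1-k}$ that equals the sign of the weight at each neuron. Thus $\Gamma_u(G)\gtrsim n$, and (3.2) with Lemma 2.2(1) yields
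$$
L\gtrsim\sqrt n\,h^{k-5/2}.
$$
For large $w$, take $n\simeq w$ and $h\simeq w^{-1/d}$. For bounded $w$, use $L\ge1$.

If $k\le2$, take instead $n=1$ and $q=2$. The bound on $\|\lambda\|_{-s}$ now follows from the embedding $H^s\subset C^{1,1/2}$, and we let $h\to0$. ∎

The proof does not use the bound on $w^\star$. Allowing more blocks would not improve the constant.

### 3.2. Stencils and a tree of linear size

Fix an integer $2\le M\le\lceil s\rceil$, and let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree less than $M$. A *stencil* is a measure with at most $M+1$ atoms that annihilates $\mathcal P$. Stencils produce blocks of width $M+1$.

**Lemma 3.2.** *Let $\lambda$ annihilate $\mathcal P$, and let its number of atoms, support radius and total variation be $O(1)$. Then $\lambda$ is a sum of $O(1)$ stencils with support radius and total variation $O(1)$. If $\lambda$ lives on $\mathbb Z^d$, they can be chosen as multiples of $M$-th differences along lattice vectors.*

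*Proof.* Let $\ell_0,\dots,\ell_{M-1}$ be the Lagrange basis for the points $0,\dots,M-1$. Then $\delta_x-\sum_m\ell_m(x_1)\delta_{(m,x_2,\dots,x_d)}$ is a stencil. Applying this to one coordinate after another, we reduce to measures on a fixed finite subset of $\mathbb Z^d$. These form a finite-dimensional space, so it suffices to prove that a decomposition exists.

Identify measures on $\mathbb Z^d$ with Laurent polynomials in $z_1,\dots,z_d$. Those that annihilate $\mathcal P$ form the ideal $I^M$, where $I=(z_1-1,\dots,z_d-1)$. The $M$-th differences span the ideal $J\subset I^M$ generated by all $(z^\gamma-1)^M$ with $\gamma\in\mathbb Z^d$.

Modulo $I^{M+1}$, these generators equal $(\sum_i\gamma_i(z_i-1))^M$. Such powers span all forms of degree $M$, whence $I^M=J+I^{M+1}$. By iteration, $I^M=J+I^{n}$ for all $n\ge M$. Since $J$ contains each $(z_i-1)^M$, it contains $I^{dM}$. Thus $I^M=J$. ∎

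Let $\Theta\subset B(0,1/2)$ consist of $w$ points, and put $h_j:=2^{-j}$. Choose $\Theta_0\subset\Theta_1\subset\dots\subset\Theta$ such that $\Theta_j$ is a maximal subset with mutual distances at least $h_j$. Then $\Theta_0$ is a single point.

A *node* is a pair $\tau=(j,t)$ with $t\in\Theta_j$. It has level $j$, centre $t_\tau:=t$ and size $h_\tau:=h_j$. Two nodes are *adjacent* if their levels differ by at most one and their balls $B(t_\tau,4h_\tau)$ meet. A node is *busy* if it has level zero or some $t'\in\Theta$ satisfies
$$
h_\tau/2\le|t'-t_\tau|\le12h_\tau .
$$
All other nodes are *quiet*.

**Lemma 3.3.** *There are $O(w)$ busy nodes. Adjacent nodes with different centres are both busy. The quiet nodes split into chains $\{(j,t):j_1<j<j_2\}$, where $(j_1,t)$ is busy and either $(j_2,t)$ is busy or $j_2=\infty$.*

*Proof.* Let $(j,t)$ be busy with $j\ge1$ and witness $t'$. Choose $t''\in\Theta_{j+1}$ with $|t''-t'|<h_j/2$, so that $0<|t''-t|<13h_j$. The first level $i$ with $t,t''\in\Theta_i$ satisfies $j-3\le i\le j+1$. Charge the node to one of these two points that enters at level $i$. By separation, every point is charged $O(1)$ times.

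Different centres of adjacent nodes have distance between $h_\tau/2$ and $12h_\tau$, for either node $\tau$. This is the second claim. Finally, a point that enters at level $j\ge1$ has distance in $[h_j,2h_j)$ from a point of $\Theta_{j-1}$. The first node with any given centre is therefore busy. ∎

We now attach a polynomial $P_\tau\in\mathcal P$ to each node, depending linearly on a function $u$. Let $A:=\{\alpha\in\mathbb N_0^d:|\alpha|<M\}$. For busy $\tau$, let $P_\tau$ be the Lagrange interpolant of $u$ on $t_\tau+h_\tau A$.

All nodes of a chain share one polynomial. Let $\sigma=(j_1,t)$ be the upper end of the chain. For an infinite chain we use $P_\sigma$. For a finite chain we put
$$
R:=h_{j_1},\quad r:=h_{j_2},\quad f:=u-P_\sigma,\qquad P_\tau(x):=P_\sigma(x)+\sum_{i=1}^d\frac{f(t+re_i)}{r}(x_i-t_i). \tag{3.3}
$$
The slope thus comes from the finest scale of the chain, and the higher coefficients come from the coarsest. In all cases $P_\tau(t_\tau)=u(t_\tau)$.

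For adjacent nodes define the jump
$$
J_{\tau\tau'}:=h_\tau^{-3/2}\sup_{B(t_\tau,h_\tau)}|P_\tau-P_{\tau'}|.
$$
By equivalence of norms on $\mathcal P$, the supremum may be taken, up to constants, over any comparable ball or over the interpolation points of either node. A jump can be nonzero only between two busy nodes or at either end of a finite chain. We call these $O(w)$ pairs *links*.

The *territory* of a link consists of its two nodes if both are busy. Otherwise it consists of the chain and its two ends. Every node lies in $O(1)$ territories. For a sufficiently large constant $C_0$, put
$$
B_\tau:=B(t_\tau,C_0h_\tau),\qquad E_\tau(u):=h_\tau^{-3/2}\inf_{p\in\mathcal P}\sup_{B_\tau}|u-p|.
$$

**Lemma 3.4.** *For every link there is a set of $O(1)$ stencils $\lambda$, independent of $u$ and supported in a fixed ball, such that*
$$
J_{\tau\tau'}\lesssim\max_\lambda|\lambda(u)|\lesssim E^*:=\max\{E_\sigma(u):\sigma\text{ in the territory of the link}\}.
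$$

*Proof.* If $\tau$ is busy and $|x-t_\tau|\lesssim h_\tau$, the rescaled Lemma 3.2 splits the functional
$$
u\mapsto h_\tau^{-3/2}(u-P_\tau)(x) \tag{3.4}
$$
into $O(1)$ stencils with $|\lambda(u)|\lesssim E_\tau(u)$. Taking for $x$ the interpolation points of $\tau'$ settles the links between busy nodes.

Now consider a finite chain, with the notation (3.3). Let $p_j$ be a best approximation of $u$ on $B_{(j,t)}$ for $j_1\le j\le j_2$. Split $p_{j+1}-p_j=A_j+N_j$, where $A_j$ is the affine Taylor part at $t$. Since $|p_{j+1}-p_j|\lesssim E^*h_j^{3/2}$ on $B_{(j+1,t)}$, we have
$$
|A_j|\lesssim E^*h_j^{1/2}R\ \text{ on }B_{(j_1,t)},\qquad |N_j|\lesssim E^*h_j^{-1/2}r^2\ \text{ on }B_{(j_2,t)}.
$$
Both bounds sum geometrically. The polynomial $p:=p_{j_1}+\sum_jA_j=p_{j_2}-\sum_jN_j$ therefore satisfies $|u-p|\lesssim E^*R^{3/2}$ on the large ball and $|u-p|\lesssim E^*r^{3/2}$ on the small one. Consequently:

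$(*)$ A stencil satisfies $|\lambda(u)|\lesssim E^*$ if each atom either lies in the small ball and has weight $O(r^{-3/2})$, or lies in the large ball and has weight $O(R^{-3/2})$.

*The upper end.* The jump is comparable to $\max_iR^{-1/2}r^{-1}|f(t+re_i)|$. On the line $t+\mathbb Re_i$, the polynomial $P_\sigma$ interpolates $u$ at $t+mRe_i$ for $0\le m<M$. Hence $u\mapsto R^{-1/2}r^{-1}f(t+re_i)$ is a stencil. The Lagrange basis functions with $m\ge1$ are $O(r/R)$ at $t+re_i$, so $(*)$ applies.

*The lower end.* Since $f(t)=0$, the jump is comparable to
$$
r^{-3/2}\max_{\alpha\in A}\Big|f(t+r\alpha)-f(t)-\sum_i\alpha_i\big(f(t+re_i)-f(t)\big)\Big|.
$$
These expressions vanish for affine $f$. Lemma 3.2 with $M=2$ bounds them by $O(1)$ second differences of $f$. It thus suffices to control the divided difference $r^{1/2}[r,2r,3r]\varphi$, where $\varphi(\zeta):=f(t+r\gamma'+\zeta\gamma)$ with bounded $\gamma,\gamma'\in\mathbb Z^d$ and $\gamma\neq0$.

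For $0\le a\le3$ and $0\le b\le M$, let $D_{a,b}$ be the divided difference of $\varphi$ at the $a+b$ points $r,\dots,ar,-R,\dots,-bR$. If $a\ge1$ and $a+b\le M$, then
$$
D_{a,b}=D_{a-1,b+1}+\big(ar+(b+1)R\big)D_{a,b+1}.
$$
Starting from $D_{3,0}$, apply this identity until $a=0$ or $a+b=M+1$. The result is
$$
r^{1/2}|D_{3,0}|\lesssim\max_{1\le a\le3}r^{1/2}R^{M-2}|D_{a,M+1-a}|+R^{-3/2}\max_{1\le b\le M}|\varphi(-bR)|.
$$
The last term consists of functionals (3.4) for the node $\sigma$. Each $D_{a,M+1-a}$ annihilates $P_\sigma$ and is thus a stencil applied to $u$. After multiplication by $r^{1/2}R^{M-2}$, its weights are $O(r^{-3/2}(r/R)^{3-a})$ at the positive points and $O(r^{1/2}R^{-2})$ at the negative points. Again $(*)$ applies. ∎

### 3.3. A sparse frame for arbitrary neurons

**Proposition 3.5.** *There are $O(w)$ measures $\lambda_i$, supported in a fixed ball, each a stencil or a Dirac measure, with the following properties.*

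(a) *For every function $u$ there is $v\in H^s(\mathbb R^d)$ with $v=u$ on $\Theta$ and $\|v\|_s^2\lesssim\sum_i|\lambda_i(u)|^2$.*

(b) *For all $u\in H^s(\mathbb R^d)$, we have $\sum_i|\lambda_i(u)|^2\lesssim w^{2(s-M)_+/d}\|u\|_s^2$.*

*Proof.* Call $\tau$ *porous* if $B(t_\tau,4h_\tau)$ contains a point at distance greater than $h_\tau$ from $\Theta$. Quiet nodes are porous, as any point at distance $3h_\tau$ from the centre shows.

We select the Dirac measures at the interpolation points of the node of level zero. If $M\ne s$, we add the stencils of all links. If $M=s$, we add only those of links with two porous nodes. This restriction avoids a logarithmic loss.

*Step 1: the extension.* Take $\psi\in C_c^\infty(B(0,4))$ with $0\le\psi\le1$ and $\psi=1$ on $B(0,3)$. Put $\psi_\tau:=\psi((\cdot-t_\tau)/h_\tau)$. Order the nodes of level $j$ and define, with sums and products over that level,
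$$
\varphi_\tau:=\psi_\tau\prod_{\tau'<\tau}(1-\psi_{\tau'}),\qquad \Phi_j:=\sum_\tau\varphi_\tau,\qquad U_j:=\sum_\tau\varphi_\tau P_\tau .
$$
Bounded overlap gives $|\nabla^m\varphi_\tau|\lesssim h_j^{-m}$. The function $\Phi_j=1-\prod_\tau(1-\psi_\tau)$ equals one near $\{\operatorname{dist}(\cdot,\Theta)\le2h_j\}$ and is supported in $\{\operatorname{dist}(\cdot,\Theta)<4h_j\}$. Set
$$
v:=U_0+\sum_{j\ge0}v_j,\qquad v_j:=\Phi_jU_{j+1}-\Phi_{j+1}U_j=\sum_{\tau,\tau'}\varphi_\tau\varphi_{\tau'}(P_{\tau'}-P_\tau),
$$
where $\tau$ has level $j$ and $\tau'$ has level $j+1$. Only links contribute, so the series is finite. At $t\in\Theta$ it telescopes to $U_j(t)=P_{(j,t)}(t)=u(t)$ for large $j$. The selected Dirac measures control $\|U_0\|_s$.

*Step 2: property (a) for $M\ne s$.* For each fixed integer $m\ge0$, bounded overlap and $2s=d+3$ give $\|v_j\|_m^2\lesssim h_j^{2s-2m}\sum J_{\tau\tau'}^2$, summed over the links between levels $j$ and $j+1$. For $m>s$, the sum $\sum_j(h_j\rho)^{2s}/(1+(h_j\rho)^{2m})$ is bounded uniformly in $\rho>0$. The Cauchy–Schwarz inequality on the Fourier side therefore yields
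$$
\Big\|\sum_jv_j\Big\|_s^2\lesssim\sum_j\big(h_j^{-2s}\|v_j\|_0^2+h_j^{2m-2s}\|v_j\|_m^2\big)\lesssim\sum_{\text{links}}J_{\tau\tau'}^2 .
$$
Now apply Lemma 3.4.

*Step 3: property (a) for $M=s$.* Where $\operatorname{dist}(x,\Theta)>2$, we have $v=U_0$. Suppose $h_j<\operatorname{dist}(x,\Theta)\le2h_j$, and let $\sigma$ be a node of level $j$ with $x\in B(t_\sigma,4h_j)$. Near $x$,
$$
v=U_j+v_j=P_\sigma+\sum_{\tau\text{ of level }j}\varphi_\tau(P_\tau-P_\sigma)+v_j .
$$
Every node that contributes is porous, with witness $x$. Since $\nabla^MP_\sigma=0$, we obtain $|\nabla^Mv(x)|^2\lesssim h_j^{-d}\sum J_{\tau\tau'}^2$. Here the sum runs over selected links with levels in $\{j,j+1\}$ whose two balls contain $x$. Integration, Poincaré's inequality for the compactly supported function $v$, and Lemma 3.4 give (a).

*Step 4: property (b) for $M\ne s$.* The Dirac measures are bounded on $H^s$. For each selected link, pick a node of its territory that maximizes $E_\tau(u)$. By Lemma 3.4, it suffices to bound $\sum_{\tau\in\mathcal N}E_\tau(u)^2$ for the resulting set $\mathcal N$ of $O(w)$ nodes.

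Expand $u$ in compactly supported wavelets of class $C^{\lceil s\rceil+1}$, including the scaling functions in level zero [13]. This gives
$$
u=\sum_{i\ge0}u_i,\qquad u_i=h_i^{3/2}\sum_{Q\text{ of level }i}c_Q\psi_Q,\qquad \sum_Qc_Q^2\simeq\|u\|_s^2 .
$$
The $\psi_Q$ of level $i$ have supports of diameter $O(h_i)$ with bounded overlap, and $|\nabla^m\psi_Q|\lesssim h_i^{-m}$ for $m\le M$.

Let $\tau$ have level $i+n$, and let $c_{\tau,i}$ be the largest $|c_Q|$ among the wavelets of level $i$ that meet $B_\tau$. The trivial bound and Taylor's formula give, respectively,
$$
E_\tau(u_i)\lesssim2^{3n/2}c_{\tau,i}\quad(n\le0),\qquad E_\tau(u_i)\lesssim2^{-n(M-3/2)}c_{\tau,i}\quad(n>0).
$$
For fixed $n$, one wavelet meets $O(1)$ of the balls $B_\tau$ with $\tau\in\mathcal N$ if $n\le0$, and $O(\min\{2^{nd},w\})$ of them if $n>0$. Minkowski's inequality gives
$$
\Big(\sum_{\tau\in\mathcal N}E_\tau(u)^2\Big)^{1/2}\lesssim\Big(1+\sum_{n>0}2^{-n(M-3/2)}\min\{2^{nd},w\}^{1/2}\Big)\|u\|_s .
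$$
The terms equal $2^{n(s-M)}$ as long as $2^{nd}\le w$ and decay geometrically afterwards. The bracket is thus $\lesssim w^{(s-M)_+/d}$.

*Step 5: property (b) for $M=s$.* Choose $\mathcal N$ as before. Each $\tau\in\mathcal N$ is porous or adjacent to a porous node. Hence there is a ball $B'_\tau$ of radius $\simeq h_\tau$, within distance $O(h_\tau)$ of $t_\tau$, on which $\operatorname{dist}(\cdot,\Theta)\simeq h_\tau$. A point of $B_\tau'$ determines the level of $\tau$ up to $O(1)$. These balls therefore have bounded overlap across all levels.

Fix $p$ with $\max\{1,d/M\}<p<2$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. The Bramble–Hilbert lemma in $W^{M,p}$ and $2M-3=d$ give
$$
E_\tau(u)^2\lesssim h_\tau^d\Big(h_\tau^{-d}\int_{B_\tau}|\nabla^Mu|^p\Big)^{2/p}\lesssim\int_{B_\tau'}\big(\mathcal M|\nabla^Mu|^p\big)^{2/p}.
$$
Sum over $\tau$ and use the boundedness of $\mathcal M$ on $L^{2/p}$. ∎

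### 3.4. The stability constant

**Theorem 3.6.** *Let $d\ge1$, and consider either critical data or the bias-free Gaussian setting. For every $k\ge3$,*
$$
L_k(w)\simeq w^{\max\{0,\,d+5-2k\}/(2d)}\qquad(w\ge1).
$$
*For $k\le2$ and $w\ge3$, we have $L_k(w)=\infty$. In particular, $\sup_wL_k(w)<\infty$ if and only if $k\ge(d+5)/2$.*

*Proof.* The lower bounds are Lemma 3.1 and $L_k(w)\ge1$. For the upper bound take $M:=\min\{k-1,\lceil s\rceil\}$, so that $(s-M)_+=(d+5-2k)_+/2$.

Consider a summand $G^O_\lambda$ from Lemma 2.2(2), and apply Proposition 3.5 to $\Theta=\operatorname{supp}\lambda$. By (a),
$$
|\lambda(u)|=|\lambda(v)|\lesssim\|\lambda\|_{-s}\Big(\sum_i|\lambda_i(u)|^2\Big)^{1/2}
$$
for every function $u$. Thus $\lambda$ factors through $u\mapsto(\lambda_i(u))_i$, which means
$$
\lambda=\sum_ic_i\lambda_i,\qquad \sum_ic_i^2\lesssim\|\lambda\|_{-s}^2 . \tag{3.5}
$$
The $O(w)$ blocks $g_i:=c_iG^O_{\lambda_i}$ belong to $\Sigma_k$ and sum to $G^O_\lambda$ on the whole input space. For $|\alpha_i|\le1$, Lemma 2.2(1) and (b) give
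$$
\Big\|\sum_i\alpha_ig_i\Big\|\lesssim\sup_{\|u\|_s\le1}\sum_i|c_i||\lambda_i(u)|\lesssim w^{(s-M)_+/d}\|G^O_\lambda\|.
$$
Collecting the blocks of the $O(1)$ summands proves (2.1). ∎

In [6, Lemma 3.5], stability is used to show that a small block achieves a fair share of the progress available to a large network. This is Assumption 3.1 of that paper. For $y,F\in L^2(\mu)$ and $\mathcal L(F):=\|y-F\|^2$, the available progress is
$$
\operatorname{gain}_w(F):=\mathcal L(F)-\inf_{G\in\Sigma_w}\mathcal L(F+G)=\sup_{G\in\Sigma_w\setminus\{0\}}\frac{\langle y-F,G\rangle^2}{\|G\|^2}.
$$

**Corollary 3.7.** *In the setting of Theorem 3.6, $\operatorname{gain}_w(F)\lesssim w\,\operatorname{gain}_3(F)$.*

*Proof.* Use the construction above with $M=2$. Lemma 3.4 and $H^s\subset C^{1,1/2}$ show $\|\lambda_i\|_{-s}\lesssim1$. By (3.5), the $O(w)$ blocks of $G$ satisfy $\sum_i\|g_i\|\lesssim\sqrt w\|G\|$. Now test with $y-F$. ∎

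For $d\ge2$ and $k=3$, the assumption of [6] thus holds uniformly for all shallow networks, while stability does not.

## 4. Lighter tails

In this section $d\ge2$, and $\mu$ dominates a positive multiple of Lebesgue measure on some ball. After a translation and a dilation, the ball is $B(0,2)$. Constants do not depend on $k$.

### 4.1. A functional that is small on narrow networks

Fix an even integer $K\ge2$. Put $Y(\xi):=\operatorname{Re}(\xi_1+i\xi_2)^K$ and $m:=d+2$. For $n\in\mathbb Z$, define an even function $f_n\in C^m(\mathbb R)$, supported in $[-1,1]$, by
$$
f_n(\cos\phi):=\sin^{2m+1}\!\phi\,\cos(2n\phi),\qquad 0\le\phi\le\pi .
$$
For $G=\ell+\sum_ja_j(\omega_j\cdot x+b_j)_+$ with $\ell$ affine and $|\omega_j|=1$, set
$$
p_x(n):=\sum_ja_jY(\omega_j)f_n(\omega_j\cdot x+b_j),\qquad \Gamma_K(G):=\int_{B(0,1)}p_x(0)\,dx .
$$
Since $Y$ and $f_0$ are even, $\Gamma_K(G)$ depends only on the jumps of $\nabla G$. It is therefore a linear functional of $G$.

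**Lemma 4.1.** *For all $G\in\Sigma_k^+$, we have $|\Gamma_K(G)|\lesssim k^2K^{3/2}\|G\|$.*

*Proof.* *Step 1: large $n$.* Let $n\ge n_1:=K+m$. The substitution $t=\cos\phi$ shows $\int t^jf_n(t)\,dt=0$ whenever $j+2m+2<2n$, in particular for $j<K-2$. Hence $\tau^{2-K}\hat f_n(\tau)$ is even, entire, and bounded by a multiple of $e^{|\operatorname{Im}\tau|}$. By the Paley–Wiener theorem,
$$
\hat z_n(\xi):=-Y(\xi)|\xi|^{2-K}\hat f_n(|\xi|)
$$
defines a distribution $z_n$ supported in the closed unit ball. It lies in $L^2(\mathbb R^d)$ because $m\ge(d+3)/2$.

By the Fourier slice theorem, the Radon transform of $z_n$ in direction $\omega$ is $Y(\omega)f_n''$. The convolution of $f_n''$ with $t_+$ is $f_n$, and its convolution with an affine function is zero. Thus $p_x(n)=(G*z_n)(x)$.

Differentiation gives
$$
f_n''(\cos\phi)=(A_0(\phi)+n^2A_2(\phi))\cos2n\phi+nA_1(\phi)\sin2n\phi
$$
with bounded functions $A_i$ that do not depend on $n$. Bessel's inequality on $(0,\pi)$ yields $\sum_{1\le n<2T}|\widehat{f_n''}(\tau)|^2\lesssim T^4$ for all real $\tau$ and all $T\ge1$. As $|Y|\le1$ on the unit sphere, Plancherel's theorem applied to $G\mathbf 1_{B(0,2)}$ gives
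$$
\sum_{n_1\le n<2T}\int_{B(0,1)}|p_x(n)|^2\,dx\lesssim T^4\|G\|^2 . \tag{4.1}
$$

*Step 2: from large $n$ to $n=0$.* For fixed $x$, the sequence $p=p_x$ is a combination of at most $k$ cosines. It lies in a translation-invariant space $V$ of dimension at most $2k$. Consider the orthogonal projection onto the restriction of $V$ to $T$ consecutive integers. Its trace is at most $2k$, so one diagonal entry is at most $2k/T$. By translation invariance,
$$
|p(n_0)|^2\le\frac{2k}T\sum_{|n-n_0|<T}|p(n)|^2\qquad\text{for every }n_0\in\mathbb Z . \tag{4.2}
$$
Take $T:=8kn_1$. Summing (4.2) over $|n_0|<n_1$ shows that these indices carry at most half of $\sum_{|n|<2T}|p(n)|^2$. Since $p$ is even, (4.2) with $n_0=0$ gives
$$
|p(0)|^2\le\frac1{n_1}\sum_{n_1\le n<2T}|p(n)|^2 .
$$
Together with (4.1), this shows $|\Gamma_K(G)|^2\lesssim K^{-1}(kK)^4\|G\|^2$. ∎

### 4.2. No fixed block width suffices

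**Theorem 4.2.** *Let $d\ge2$, and let $\mu$ dominate a positive multiple of Lebesgue measure on a ball.*

1. *If $\mu(|x|>R)=o(R^{-3})$, then $\lim_{w\to\infty}L_k(w)=\infty$ for every $k$. This applies whenever $\mu$ has a finite third moment.*
2. *If $\mu(|x|>R)\lesssim R^{-\alpha}$ with $\alpha>3$, then there is $c=c(d,\mu,\alpha)>0$ such that*
$$
k\,L_k(w)\ge c\,w^{(\alpha-3)/(\alpha+5)}\qquad\text{for all }k,w\ge1 .
$$

*Proof.* *Step 1: a function that is small for $|x|\ll K$.* Fix an even $\rho\in C_c^\infty(\mathbb R)$ with $\rho\ge0$ and $\rho=1$ on $[-2,2]$. Let $\omega(\vartheta):=(\cos\vartheta,\sin\vartheta,0,\dots,0)$ and $\omega_j:=\omega(\pi j/K)$. Define
$$
Q(t):=\int|t-b|\rho(b)\,db,\qquad F(x):=\frac1K\sum_{j=0}^{K-1}(-1)^jQ(\omega_j\cdot x).
$$
The function $q(\vartheta):=Q(\omega(\vartheta)\cdot x)$ is $\pi$-periodic. The derivative $Q'$ is bounded. All higher derivatives of $Q$ are bounded and compactly supported, so they contribute only on a set of angles of measure $O((1+|(x_1,x_2)|)^{-1})$. With $X:=1+|x|$, the chain rule gives $\|q^{(l)}\|_{L^1(0,\pi)}\lesssim X^{l-1}$ for each fixed $l\ge2$.

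Since $K$ is even, we may sum by parts $l$ times without boundary terms. This gives $|F(x)|\lesssim K^{-l}\|q^{(l)}\|_{L^1(0,\pi)}$. Combining the orders $2$ and $l$, we get
$$
\|F\|^2\lesssim K^{-2}\int\min\{(X/K)^2,(X/K)^{2l-2}\}\,d\mu\lesssim K^{-2}\int_0^\infty\min\{t,t^{2l-3}\}\,\mu(X>Kt)\,dt .
$$
In case (1), take $l=3$. Dominated convergence gives $\|F\|^2=o(K^{-5})$. In case (2), take $2l-2>\alpha$ to get $\|F\|^2\lesssim K^{-2-\alpha}$.

*Step 2: discretization.* Suppose that $0<\eta\le1$ and
$$
\|F\|^2\le\eta^4K^{-5}. \tag{4.3}
$$
Put $h:=\eta/K$. With independent uniform random variables $\zeta_j\in[0,1]$, define
$$
Q_j(t):=h\sum_{b\in h(\mathbb Z+\zeta_j)}\rho(b)|t-b|,\qquad G(x):=\frac1K\sum_{j=0}^{K-1}(-1)^jQ_j(\omega_j\cdot x).
$$
This network has at most $C_1K^2/\eta$ neurons, for an absolute constant $C_1$.

We have $\mathbb EQ_j=Q$. The derivative of $b\mapsto\rho(b)|t-b|$ has variation $O(1+|t|)$, so the error bound for the trapezoidal rule gives $|Q_j(t)-Q(t)|\lesssim h^2(1+|t|)$. By independence, $\mathbb E\|G-F\|^2\lesssim h^4/K=\eta^4K^{-5}$. We fix a realization with $\|G\|\lesssim\eta^2K^{-5/2}$.

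Since $Y(\omega_j)=(-1)^j$, the alternating signs disappear from $\Gamma_K$. As $h\le1/2$ and $f_0\ge0$,
$$
\Gamma_K(G)=\frac2K\sum_j\int_{B(0,1)}h\sum_{b\in h(\mathbb Z+\zeta_j)}\rho(b)f_0(\omega_j\cdot x-b)\,dx\gtrsim1 .
$$

*Step 3: the lower bound.* Let $w\ge C_1K^2/\eta$ with $w\simeq K^2/\eta$, and suppose that $G\in\Sigma_w$ is $(L,k)$-stable. Then $w^\star\lesssim Lw/k$. Lemma 4.1 and (2.2) imply
$$
1\lesssim\sum_j|\Gamma_K(g_j)|\lesssim k^2K^{3/2}\sqrt{w^\star}\,L\|G\|\lesssim(kL\eta)^{3/2}.
$$
Hence $kL_k(w)\gtrsim1/\eta$.

Given $\eta$ and a large $w$, let $K$ be the largest even integer with $C_1K^2\le\eta w$. In case (1), condition (4.3) holds for every fixed $\eta$ once $w$ is large. In case (2), it holds for $\eta=Cw^{-(\alpha-3)/(\alpha+5)}$ with $C$ large enough. Bounded values of $w$ are covered by $L_k(w)\ge1$. ∎

**Remark 4.3.** A small admixture of heavy-tailed inputs restores stability. Let $\mu_0$ be critical, and let $\mu$ have a density $\lesssim(1+|x|)^{-d-3}$, as Gaussians and uniform distributions on cubes do. For $0<\varepsilon<1$, the mixture $(1-\varepsilon)\mu+\varepsilon\mu_0$ lies between $\varepsilon\mu_0$ and $C\mu_0$. By Theorem 3.6, it has $L_k(w)\lesssim\varepsilon^{-1/2}$ for $k=\lceil(d+5)/2\rceil$ and all $w$.

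## 5. Finite data and examples

### 5.1. Large samples

The norm in [6] is defined by finitely many data points. Let $x_1,x_2,\dots$ be independent samples from $\mu$, and put $|G|_n^2:=\frac1n\sum_{i\le n}G(x_i)^2$.

**Proposition 5.1.** *Let $\mu$ have a density that is positive on an open convex set $\Omega$ with $\mu(\Omega)=1$.*

1. *If $G$ is $(L,k)$-stable and $\|G\|>0$, then almost surely $G$ is $(2L,k)$-stable with respect to $|\cdot|_n$ for all large $n$.*
2. *Let $G$ be a network constructed in Lemma 3.1 or Theorem 4.2, and let $L$ be smaller than the lower bound proved for it. Then almost surely $G$ is not $(L,k)$-stable with respect to $|\cdot|_n$ for any large $n$.*

*Proof.* For (1), apply the law of large numbers to the finitely many signed sums of the blocks.

For (2), fix a sample for which the empirical measures converge weakly to $\mu$ and $|G|_n\to\|G\|$. Suppose that stable splittings $G=\sum_jg_j^n$ exist for infinitely many $n$. Along a subsequence, $w^\star$ is constant and all inner weights converge in $S^d$. The limiting hyperplanes cut $\Omega$ into finitely many open cells.

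On a compact convex subset of a cell, $g_j^n$ is eventually affine. Its coefficients are bounded, because $|g_j^n|_n\le L|G|_n$. Along a further subsequence, $g_j^n\to g_j$ locally uniformly in each cell. Then $G=\sum_jg_j$ almost everywhere. Testing with compactly supported cutoffs in the cells shows that the $g_j$ satisfy the last inequality in (2.1).

The difference of the affine pieces of $g_j$ across a limiting hyperplane $H$ does not depend on the pair of neighbouring cells, since this is true for $g_j^n$. Thus $g_j=\ell+\sum_H\ell_H\mathbf 1_{\{\theta_H\cdot\tilde x>0\}}$ with affine $\ell$ and $\ell_H$. If only one neuron of $g_j^n$ tends to $H$, the corresponding term is a single neuron. If at least two do, we use that the term is the $L^2(\mu)$-limit of
$$
\varepsilon^{-1}\big((\theta_H\cdot\tilde x+\varepsilon\ell_H)_+-(\theta_H\cdot\tilde x)_+\big)\qquad\text{as }\varepsilon\to0 .
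$$
Hence $g_j$ is the limit of networks $g_{j,\varepsilon}\in\Sigma_k^+$.

Let $\Gamma$ be the functional used in the lower bound. The networks $G-\sum_jg_{j,\varepsilon}$ have bounded width and tend to zero. By (3.1) or Lemma 4.1 for that width, $\sum_j\Gamma(g_{j,\varepsilon})\to\Gamma(G)$. We apply the same estimate with width $k$ to each $g_{j,\varepsilon}$ and let $\varepsilon\to0$. This reproduces the lower bound on $L$, a contradiction. ∎

### 5.2. Examples

The experiments in [6] use input dimensions $1$, $2$, $3$ and $10$. For critical data in these dimensions, Theorem 3.6 gives the following values.

| Input dimension $d$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Order of $L_3(w)$ | $1$ | $w^{1/4}$ | $w^{1/3}$ | $w^{9/20}$ |
| Least $k$ with $L_k(w)$ bounded | 3 | 4 | 4 | 8 |

For uniform data on a cube with $d\ge2$, Theorem 4.2 gives $kL_k(w)\ge c_\varepsilon w^{1-\varepsilon}$ for every $\varepsilon>0$. In that setting, stability is a real restriction on the competing networks for any fixed shallow block architecture.

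Some questions remain open. We do not claim that the exponent in Theorem 4.2(2) is optimal, and we have not treated tails heavier than $R^{-3}$. The sample size needed in Proposition 5.1 depends on the network, and we have not tracked the dependence of the constants on $d$.
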